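# Restrained Revision and Distances between Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth and Meyer characterised restrained revision by adding three postulates, (C1), (P) and (D), to the AGM postulates for epistemic states and the Darwiche-Pearl postulate (C2). Working, as they do, with a finite propositional language and consistent inputs, we replace those three by two of the properties they derive, the disjunctive postulates of Schlechta, Lehmann and Magidor. We show that the resulting operators are exactly those generated, at each epistemic state, by a suitable interval-valued distance between worlds. This class properly contains the proper ordinal interval operators of Booth and Chandler, and it also contains natural revision and the operator of Darwiche and Pearl. We give finite axiomatisations of the subclasses generated by real-valued distances, by symmetric distances, and by a second, coarser plausibility ordering. The last of these answers Booth and Meyer's question about an axiomatisable class between restrained and lexicographic revision. Finally, we show that no fixed number of orderings of the worlds can represent the full class.

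## 1. Introduction

An agent that revises its beliefs more than once must decide, after each input, both what to believe and how to treat the next input. The theory of Alchourrón, Gärdenfors and Makinson (1985), known as AGM, deals with the first decision. In the semantics of Katsuno and Mendelzon (1991), the agent orders the possible worlds by plausibility and believes whatever holds in the most plausible models of the input. The second decision amounts to choosing a new ordering. Darwiche and Pearl (1997) constrained this choice by four postulates, (C1)–(C4). These are satisfied by their own operator $\bullet$, by natural revision (Boutilier, 1996) and by lexicographic revision (Nayak, 1994).

Booth and Meyer (2006) narrowed the framework to the *admissible* operators. Their main theorem says that one further postulate, (D), singles out *restrained revision*, the most conservative admissible operator. They raised two problems about what lies beyond it. First, they conjectured that postulates on conjunctions or disjunctions of inputs would give epistemic states enough extra structure to determine the revised ordering. The candidates they named were (Disj1) and (Disj2) of Schlechta, Lehmann and Magidor (1996). Second, they asked for an axiomatisable class between restrained and lexicographic revision, and suggested looking for one with the help of a second, coarser ordering.

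The closest later result is due to Booth and Chandler (2018). Building on work of Booth, Meyer and Wong (2006) and Booth and Meyer (2011), they axiomatised the *proper ordinal interval* (POI) operators. These include restrained and lexicographic revision, and so give one answer to the second problem. They also satisfy the disjunctive postulates. We shall see, however, that they form a small part of the class defined by those postulates, and that they miss both $\bullet$ and operators based on a coarser ordering. In another direction, Chandler and Booth (2019) characterised natural, restrained and lexicographic revision collectively.

In this paper we determine all the operators that satisfy the disjunctive postulates, given (C2) and the version of the AGM postulates called RAGM. We then characterise a descending chain of subclasses that ends at restrained revision. Each line of the following table is an equivalence, for a finite language and consistent inputs.

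| Postulates added to RAGM | Structure generating the revised ordering | Theorem |
|---|---|---|
| (C2), (Disj1), (Disj2) | an interval distance | 5 |
| (C2), (Disj3), (Chain) | a distance | 7 |
| (C2), (Disj3), (P) | a strict distance | 7 |
| (C1), (C2), (Sym1), (Sym2) | a symmetric distance | 8 |
| (C1), (C2), (Sym1), (U), (Cut) | a second, coarser preorder | 10 |
| (C1), (C2), (P), (D) | the original preorder, by restrained revision | 1 (Booth and Meyer) |

Two ingredients of our semantics come from elsewhere. Minimising a pseudo-distance between worlds is the idea of Lehmann, Magidor and Schlechta (2001), and Berger, Lehmann and Schlechta (1999) applied it to successive observations. Their representation theorems use conditions on chains of unbounded length. Ben-Naim (2006) showed, for several families of distance operators, that finite universally quantified conditions cannot suffice. Theorem 7 shows that they do suffice under RAGM and (C2). The link between intervals and disjunctive postulates is known for one-step change (Rott, 2014; Booth & Varzinczak, 2026). There the intervals belong to single worlds and replace the total preorder. Ours belong to pairs of worlds, and every revised ordering is still a total preorder.

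The plan is as follows. Section 2 recalls the postulates. Section 3 proves the general representation theorem, and Sections 4, 5 and 6 treat the subclasses. Section 7 measures how much information an epistemic state must carry, and concludes.

### 1.1 Notation

The language is propositional and finitely generated. Its set of valuations, or worlds, is $V$, with $|V|\ge 2$, and $[\alpha]$ is the set of models of $\alpha$. Every subset of $V$ is the set of models of some sentence. An epistemic state $\mathbb E$ has a consistent, deductively closed knowledge base $B(\mathbb E)$. A revision operator $*$ maps a state and a consistent sentence to a state, and associates to the left. Postulates are asserted only for consistent inputs.

The letters $A,C,S$ denote nonempty sets of worlds. A total preorder $\preceq$ has strict part $\prec$ and indifference relation $\sim$. We number its levels $1,\dots,k$, starting with the most plausible, and call the number $r(x)$ of the level of $x$ its *rank*. We shall often need the quantity
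$$\varepsilon(z,y)=\frac{r(z)+r(y)}{2k+1}.$$
It lies strictly between 0 and 1, is symmetric, and increases strictly with either rank.

## 2. Postulates for Iterated Revision

We use RAGM in its semantic form (Darwiche & Pearl, 1997; Booth & Meyer, 2006, Proposition 1). An operator satisfies RAGM iff each state $\mathbb E$ has a total preorder $\preceq_{\mathbb E}$ on $V$ such that
$$[B(\mathbb E)]=\min(V,\preceq_{\mathbb E}),\qquad [B(\mathbb E*\alpha)]=\min([\alpha],\preceq_{\mathbb E}),$$
and $\preceq_{\mathbb E*\alpha}$ depends only on $\mathbb E$ and $[\alpha]$.

Our arguments deal with one state $\mathbb E$ at a time. We write $\preceq$ for $\preceq_{\mathbb E}$, and $\preceq_A$ for $\preceq_{\mathbb E*\alpha}$ when $[\alpha]=A$. Ranks always refer to $\preceq$. We put $m_A(S)=\min(S,\preceq_A)$, so that $[B(\mathbb E*\alpha*\beta)]=m_{[\alpha]}([\beta])$.

Sentences $\alpha$ and $\beta$ *counteract* with respect to a total preorder if no minimal model of $\alpha$ satisfies $\beta$ and no minimal model of $\beta$ satisfies $\alpha$. We need the following postulates.

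- **(C1)** If $\beta\vDash\alpha$ then $B(\mathbb E*\alpha*\beta)=B(\mathbb E*\beta)$.
- **(C2)** If $\beta\vDash\neg\alpha$ then $B(\mathbb E*\alpha*\beta)=B(\mathbb E*\beta)$.
- **(C3)** If $\alpha\in B(\mathbb E*\beta)$ then $\alpha\in B(\mathbb E*\alpha*\beta)$.
- **(C4)** If $\neg\alpha\notin B(\mathbb E*\beta)$ then $\neg\alpha\notin B(\mathbb E*\alpha*\beta)$.
- **(P)** If $\neg\alpha\notin B(\mathbb E*\beta)$ then $\alpha\in B(\mathbb E*\alpha*\beta)$.
- **(D)** If $\alpha,\beta$ counteract with respect to $\preceq_{\mathbb E}$ then $\neg\alpha\in B(\mathbb E*\alpha*\beta)$.
- **(U)** If $\neg\alpha\notin B(\mathbb E*\alpha*\beta)$ then $\alpha\in B(\mathbb E*\alpha*\beta)$.

Given RAGM, the first five are respectively equivalent to the following conditions (Darwiche & Pearl, 1997; Jin & Thielscher, 2005; Booth & Meyer, 2006).

- **(CR1)** $\preceq_A$ and $\preceq$ agree on $A$.
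- **(CR2)** $\preceq_A$ and $\preceq$ agree on $V\setminus A$.
- **(CR3)** If $x\in A$, $y\notin A$ and $x\prec y$ then $x\prec_A y$.
- **(CR4)** If $x\in A$, $y\notin A$ and $x\preceq y$ then $x\preceq_A y$.
- **(PR)** If $x\in A$, $y\notin A$ and $x\preceq y$ then $x\prec_A y$.

An operator is *admissible* if it satisfies RAGM, (C1), (C2) and (P). It is *restrained* if it satisfies RAGM, (CR1) and (CR2), and compares $x\in A$ with $y\notin A$ as follows: $x\prec_A y$ if $x\in\min(A,\preceq)$ or $x\preceq y$, and $y\prec_A x$ otherwise. Lexicographic revision instead puts $x\prec_A y$ in every such case. Natural revision moves $\min(A,\preceq)$ to the front and changes nothing else.

**Theorem 1** (Booth & Meyer, 2006, Theorem 2). *An operator is restrained iff it satisfies RAGM, (C1), (C2), (P) and (D).*

Booth and Meyer also prove, in their Proposition 13, that restrained revision satisfies the two disjunctive postulates.

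- **(Disj1)** $B(\mathbb E*\alpha*\beta)\cap B(\mathbb E*\gamma*\beta)\subseteq B(\mathbb E*(\alpha\vee\gamma)*\beta)$.
- **(Disj2)** $B(\mathbb E*(\alpha\vee\gamma)*\beta)\subseteq B(\mathbb E*\alpha*\beta)\cup B(\mathbb E*\gamma*\beta)$.

In terms of models, (Disj1) says that $m_{A\cup C}(S)\subseteq m_A(S)\cup m_C(S)$. (Disj2) says that $m_{A\cup C}(S)$ includes at least one of $m_A(S)$ and $m_C(S)$. To see this, apply it to a sentence whose set of models is $m_{A\cup C}(S)$.

Finally we recall the POI operators, in numerical form. At each state there is a function $h:V\to\mathbb R$ such that $h(x)>r(x)$, and $h(x)\le h(y)$ iff $x\preceq y$. The first level of $\preceq_A$ is $\min(A,\preceq)$. The remaining worlds are ordered by giving $x$ the value $r(x)$ if $x\in A$, and $h(x)$ otherwise. The values $r(x)$ and $h(x)$ stand for Booth and Chandler's $x^+$ and $x^-$.

## 3. Interval-Distance Revision

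We first describe the structure that corresponds to (Disj1) and (Disj2). A model of the input keeps its rank. Each model $z$ of the input offers every other world $y$ a position on the scale of ranks, and $y$ takes the best offer. In general a position is an interval $[l(z,y),u(z,y)]$.

**Definition 1.** An *interval distance* for $\preceq$ is a pair of functions $l,u:V\times V\to\mathbb R$, with $l\le u$ and $l(x,x)=u(x,x)=r(x)$, such that for all $z$ and all $y,y'\ne z$:

- **(I1)** $l(z,y)>r(z)$ and $l(z,y)\ge r(y)$.
- **(I2)** If $y\prec y'$ then $u(z,y)<l(z,y')$.
- **(I3)** If $y\sim y'$ then $u(z,y)=u(z,y')$ and, for every $x\notin\{y,y'\}$, we have $r(x)<l(z,y)$ iff $r(x)<l(z,y')$.
- **(I4)** If $x\ne y$ and $l(z,y)\le r(x)<r(x')\le u(z,y)$ then $u(x,y)<r(x')$.

It is *strict* if $l(z,y)>r(y)$ whenever $z\neq y$.

(I1) bounds how good an offer can be, and (I2) and (I3) make the offers respect the original ordering. (I4) prevents a world from being tied with two different levels at once. Put $l(A,v)=\min_{z\in A}l(z,v)$ and $u(A,v)=\min_{z\in A}u(z,v)$. The revised ordering is given by

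- **(IR)** $v\prec_A w$ iff $u(A,v)<l(A,w)$.

**Definition 2.** An operator satisfying RAGM is an *interval-distance revision* if at each state there is an interval distance that generates all the preorders $\preceq_A$ by (IR).

Any interval distance can be used in this way.

**Lemma 2.** *For any interval distance and any $A$, (IR) defines the strict part of a total preorder. This preorder has first level $\min(A,\preceq)$ and satisfies (CR1) and (CR2). It satisfies (PR) if the interval distance is strict.*

**Proof:** By (I1), $l(A,x)=u(A,x)=r(x)$ for $x\in A$. So $\prec_A$ agrees with $\prec$ on $A$. Now let $y,y'\notin A$. If $y\prec y'$, choose $z\in A$ attaining $l(A,y')$. Then $u(A,y)\le u(z,y)<l(A,y')$ by (I2). If $y\sim y'$ then $u(A,y)=u(A,y')$ by (I3), and neither world precedes the other. So $\prec_A$ agrees with $\prec$ outside $A$.

Since $l\le u$, the relation $\prec_A$ is irreflexive and transitive. We must show that incomparability is transitive. Suppose that $v\prec_A w$ and that $y$ is incomparable with both. Then
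$$l(A,y)\le u(A,v)<l(A,w)\le u(A,y),$$
so $y\notin A$. There are three cases.

1. If $v,w\notin A$ then $v\sim y\sim w$ and $v\prec w$, which is impossible.
2. Suppose just one of $v,w$ is in $A$. Call it $x$, and call the other $y'$. Then $y\sim y'$, so by (I3) $x$ compares with $y'$ under (IR) exactly as it does with $y$. But $x$ is comparable with $y'$ and not with $y$.
3. If $v,w\in A$, choose $z\in A$ attaining $l(A,y)$. Then $l(z,y)\le r(v)<r(w)\le u(z,y)$. By (I4), $u(A,y)\le u(v,y)<r(w)$, contradicting the display.

So we have a total preorder. For $y\notin A$, (I1) shows that $l(A,y)$ exceeds the least rank in $A$. Hence the first level is $\min(A,\preceq)$. Strictness gives $l(A,y)>r(y)$ for $y\notin A$, and hence (PR). $\Box$

In particular, we may take total preorders as states, choose any interval distance for each, and obtain an operator satisfying RAGM.

To recover an interval distance from the postulates, we record comparisons by numbers. Let $t_A(v,w)$ be $-1$, $0$ or $1$ according as $v\prec_A w$, $v\sim_A w$ or $w\prec_A v$. Define $t(v,w)$ from $\preceq$ in the same way. For $y\notin\{x,z\}$ put
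$$\tau_z(x,y)=t_{\{x,z\}}(x,y).$$
RAGM gives
$$\tau_z(x,y)=-1\quad\text{whenever }x\preceq z. \tag{1}$$
The representation rests on two properties.

- **(M)** If $x\in A$ and $y\notin A$ then $t_A(x,y)=\max_{z\in A}\tau_z(x,y)$.
- **(N)** If $x\preceq x'$ and $y\notin\{x,x',z\}$ then $\tau_z(x,y)\le\tau_z(x',y)$.

(M) reduces every input to inputs with at most two models. (N) says that, when paired with $z$, a more plausible world does at least as well against $y$ as a less plausible one.

**Lemma 3.** *RAGM, (C2), (Disj1) and (Disj2) imply (CR1), (CR3), (CR4), (M) and (N).*

**Proof:** Apply the disjunctive postulates with $S=\{v,w\}$, where $v\neq w$. By (Disj1), if $t_A(v,w)$ and $t_C(v,w)$ have the same nonzero value, then $t_{A\cup C}(v,w)$ has that value. By (Disj2), if $t_{A\cup C}(v,w)$ is nonzero, then it equals one of them. Hence
$$t_{A\cup C}(v,w)\text{ lies weakly between }t_A(v,w)\text{ and }t_C(v,w). \tag{2}$$

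For (CR1), let $v,w\in A$ be distinct. RAGM gives $t_{\{v,w\}}(v,w)=t(v,w)$. If $A\ne\{v,w\}$, then (CR2) gives $t_{A\setminus\{v,w\}}(v,w)=t(v,w)$. So $t_A(v,w)=t(v,w)$ by (2).

Next let $x\in A$ and $y\notin A$. We have $t_{\{x\}}(x,y)=-1$ and, if $A\neq\{x\}$, also $t_{A\setminus\{x\}}(x,y)=t(x,y)$. So $t_A(x,y)\le t(x,y)$ by (2). This is (CR3) together with (CR4).

For (M), suppose also that $x\in C\subsetneq A$. Then $t_C(x,y)\le t(x,y)=t_{A\setminus C}(x,y)$, so $t_C(x,y)\le t_A(x,y)$ by (2). Thus $t_A(x,y)\ge\tau_z(x,y)$ for every $z\in A$. Since $A$ is the union of the sets $\{x,z\}$ with $z\in A$, repeated use of (2) bounds $t_A(x,y)$ by the largest of these values.

For (N), take $A=\{x\}$, $C=\{x',z\}$ and $S=\{x,x',y\}$. Then $m_A(S)=\{x\}$, and $x\preceq_{A\cup C}x'$ by (CR1). By (M) it is enough to show $t_{A\cup C}(x,y)\le\tau_z(x',y)$.

- If $\tau_z(x',y)=-1$, then $y$ is in neither $m_A(S)$ nor $m_C(S)$. By (Disj1) it is not in $m_{A\cup C}(S)$. So $x\prec_{A\cup C}y$.
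- If $\tau_z(x',y)=0$, then both $m_A(S)$ and $m_C(S)$ meet $\{x,x'\}$. By (Disj2) so does $m_{A\cup C}(S)$. So $x\preceq_{A\cup C}y$.

If $\tau_z(x',y)=1$ there is nothing to prove. $\Box$

**Lemma 4.** *An operator satisfying RAGM, (CR1)–(CR4), (M) and (N) is an interval-distance revision. If it also satisfies (PR), the interval distances can be chosen strict.*

**Proof:** For $z\ne y$ define two thresholds,
$$a(z,y)=\min\{r(x):x\ne y,\ \tau_z(x,y)\ge0\},\qquad b(z,y)=\min\{r(x):x\ne y,\ \tau_z(x,y)=1\},$$
where $\min\emptyset=k+1$. By (N), for every $x\neq y$,
$$\tau_z(x,y)=-1\iff r(x)<a(z,y),\qquad \tau_z(x,y)=1\iff r(x)\ge b(z,y). \tag{3}$$
By (1), (CR3) and (CR4),
$$r(z)<a(z,y)\le b(z,y),\qquad r(y)\le a(z,y),\qquad r(y)<b(z,y). \tag{4}$$
We claim that
$$b(z,y)\le a(z,y')\quad\text{if }y\prec y'\text{ and }y,y'\ne z. \tag{5}$$
This is clear if $a(z,y')=k+1$. Otherwise let $x$ attain $a(z,y')$. Then $r(x)\ge r(y')>r(y)$, so $x\ne y$. By (CR2), $y\prec_{\{x,z\}}y'\preceq_{\{x,z\}}x$. So $\tau_z(x,y)=1$, which proves (5).

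Put $l(x,x)=u(x,x)=r(x)$ and, for $z\ne y$,
$$l(z,y)=\max\{r(y),\ a(z,y)-1+\varepsilon(z,y)\},\qquad u(z,y)=b(z,y)-1+\varepsilon(z,y).$$
From (4) we get $l\le u$ and (I1). Since ranks are integers, (3) and (4) give, for $x\ne y$,
$$\tau_z(x,y)=-1\iff r(x)<l(z,y),\qquad \tau_z(x,y)=1\iff u(z,y)<r(x). \tag{6}$$
(I2) follows from (5) and $\varepsilon(z,y)<\varepsilon(z,y')$.

For (I3), let $y\sim y'$. By (CR2),
$$\tau_z(x,y)=\tau_z(x,y')\quad\text{for all }x\notin\{y,y'\}. \tag{7}$$
By (4), only worlds of rank greater than $r(y)$ contribute to $b(z,y)$ and $b(z,y')$. So these thresholds are equal, and $u(z,y)=u(z,y')$. The rest of (I3) follows from (6) and (7).

Now assume the hypothesis of (I4). Then $x'\neq y$, because $r(x')>l(z,y)\ge r(y)$. By (6), $\tau_z(x,y)=\tau_z(x',y)=0$. For $A=\{z,x,x'\}$, (M) and (CR1) give $y\preceq_A x\prec_A x'$. So by (M) one of $\tau_z(x',y)$, $\tau_{x'}(x',y)$ and $\tau_x(x',y)$ equals 1. The first is 0 and the second is $-1$. Hence the third is 1, and $u(x,y)<r(x')$ by (6).

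So $(l,u)$ is an interval distance. Under (PR) we have $a(z,y)>r(y)$, and it is strict.

It remains to check (IR). For two worlds both in $A$ or both outside $A$, use Lemma 2, (CR1) and (CR2). For $x\in A$ and $y\notin A$, (M) and (6) show that $x\prec_A y$ iff $r(x)<l(z,y)$ for all $z\in A$. They also show that $y\prec_A x$ iff $u(z,y)<r(x)$ for some $z\in A$. Since $l(A,x)=u(A,x)=r(x)$, this is (IR). $\Box$

We can now state the main result.

**Theorem 5.** *An operator satisfies RAGM, (C2), (Disj1) and (Disj2) iff it is an interval-distance revision. Every such operator satisfies (C1), (C3) and (C4). It is admissible iff its interval distances can be chosen strict.*

**Proof:** In view of Lemmas 2–4, we need only show that (IR) implies the disjunctive postulates. This is the usual calculation for interval orders. Write $u(A,S)=\min_{w\in S}u(A,w)$. Then
$$m_A(S)=\{v\in S: l(A,v)\le u(A,S)\}.$$

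For (Disj1), let $v\in m_{A\cup C}(S)$. We may assume $l(A\cup C,v)=l(A,v)$. Then $l(A,v)\le u(A\cup C,S)\le u(A,S)$, so $v\in m_A(S)$.

For (Disj2), we may assume $u(A\cup C,S)=u(A,S)$. Every $v\in m_A(S)$ then satisfies $l(A\cup C,v)\le l(A,v)\le u(A\cup C,S)$. So $m_A(S)\subseteq m_{A\cup C}(S)$. $\Box$

One consequence is a characterisation of restrained revision that needs (P) and (D) only for very small inputs.

**Proposition 1.** *An operator is restrained iff it satisfies RAGM, (C2), (Disj1), (Disj2), and those instances of (P) and (D) in which $\alpha$ and $\beta$ each have exactly two models.*

**Proof:** Restrained revision satisfies all of these, as recalled in Section 2. Conversely, let $y\notin\{x,z\}$. If $x\preceq z$ then $\tau_z(x,y)=-1$ by (1). Otherwise take $[\alpha]=\{x,z\}$ and $[\beta]=\{x,y\}$. If $x\preceq y$ then (P) gives $\tau_z(x,y)=-1$. If $y\prec x$ then $\alpha$ and $\beta$ counteract, and (D) gives $\tau_z(x,y)=1$. Now (CR1) and (M), which hold by Lemma 3, yield the definition of restrained revision. $\Box$

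## 4. Distance Revision

We next ask when the intervals can be replaced by points.

**Definition 3.** A *distance* for $\preceq$ is a function $d:V\times V\to\mathbb R$ with $d(x,x)=r(x)$ such that, for all $z$ and all $y,y'\neq z$,
$$d(z,y)>r(z),\qquad d(z,y)\ge r(y),\qquad d(z,y)\le d(z,y')\iff y\preceq y'.$$

Distances are precisely the interval distances with $l=u=d$. We assume no triangle inequality, and symmetry only where stated. (IR) now orders the worlds $v$ by $d(A,v)$. So $m_A(S)$ consists of the second coordinates of the pairs that minimise $d$ on $A\times S$. We call this minimum value $d(A,S)$.

We use two more postulates.

- **(Disj3)** $B(\mathbb E*(\alpha\vee\gamma)*\beta)$ equals $B(\mathbb E*\alpha*\beta)$, or $B(\mathbb E*\gamma*\beta)$, or their intersection.
- **(Chain)** If $B(\mathbb E*(\alpha\vee\gamma)*\beta)\ne B(\mathbb E*\gamma*\beta)$ and $B(\mathbb E*(\gamma\vee\delta)*\beta)\ne B(\mathbb E*\delta*\beta)$, then $B(\mathbb E*(\alpha\vee\delta)*\beta)\subseteq B(\mathbb E*\alpha*\beta)$.

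(Disj3) implies (Disj1) and (Disj2). It is a case of Lemma 2.5 of Berger et al. (1999). (Chain) is the length-two instance of one of the conditions of Lehmann et al. (2001).

**Lemma 6.** *In the situation of Lemma 4, suppose that for all $z$ and all $y,y'\ne z$:*

*(a) $b(z,y)\le a(z,y)+1$;*

*(b) $a(z,y)=a(z,y')$ if $y\sim y'$.*

*Then the preorders $\preceq_A$ are generated by the distance given, for $z\ne y$, by*
$$d(z,y)=\begin{cases}a(z,y)-1+\varepsilon(z,y)&\text{if }b(z,y)=a(z,y),\\ a(z,y)&\text{if }b(z,y)=a(z,y)+1.\end{cases}$$
*Under (PR), condition (b) holds automatically and $d$ is strict.*

**Proof:** We have $l\le d\le u$. So $d$ inherits (I1) and (I2), and it inherits strictness under (PR). If $y\sim y'$, then $b(z,y)=b(z,y')$ as shown in Lemma 4, so (b) gives $d(z,y)=d(z,y')$. Hence $d$ is a distance.

An integer is below $d(z,y)$ iff it is below $a(z,y)$. It is above $d(z,y)$ iff it is at least $b(z,y)$. So (6) holds with $d$ in place of $l$ and $u$, and (IR) follows as before.

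Under (PR), only worlds of rank greater than $r(y)$ contribute to $a(z,y)$ and $a(z,y')$. So (b) follows from (7). $\Box$

**Theorem 7.** *Let $*$ satisfy RAGM.*

1. *It is generated at each state by a distance iff it satisfies (C2), (Disj3) and (Chain).*
2. *It is generated at each state by a strict distance iff it satisfies (C2), (Disj3) and (P).*

**Proof:** Suppose $d$ generates the preorders. Then $m_{A\cup C}(S)$ is $m_A(S)$, $m_C(S)$ or their union, according as $d(A,S)$ is less than, greater than or equal to $d(C,S)$. This is (Disj3). It also shows that the premises of (Chain) imply
$$d([\alpha],[\beta])\le d([\gamma],[\beta])\le d([\delta],[\beta]),$$
from which its conclusion follows. (C2), and (P) in the strict case, come from Lemma 2.

Conversely, assume (C2) and (Disj3). Lemmas 3 and 4 apply. We check the conditions of Lemma 6.

Suppose $b(z,y)\ge a(z,y)+2$. Let $x\ne y$ attain $a(z,y)$, and let $x'$ have rank $r(x)+1$. By (3) and (4), we have $z\prec x$, $y\preceq x$ and $\tau_z(x,y)=\tau_z(x',y)=0$. Take $A=\{x\}$, $C=\{x',z\}$ and $S=\{x,x',y\}$. Then $m_A(S)=\{x\}$. Also $x'\sim_C y\preceq_C x$, so $x'\in m_C(S)$. But (M) and (CR1) give $m_{A\cup C}(S)=\{x,y\}$. This contradicts (Disj3). So (a) holds, and part 2 follows.

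For part 1 we derive (b) from (Chain). Let $y\sim y'$ be distinct. By (7) it suffices to show $\tau_z(y',y)=\tau_z(y,y')$. Both values are at most 0 by (CR4). Suppose $\tau_z(y',y)=0$, and put $S=\{y,y'\}$. Then
$$m_{\{z,y'\}}(S)=S\ne m_{\{y'\}}(S),\qquad m_{\{y',y\}}(S)=S\ne m_{\{y\}}(S).$$
By (Chain), $m_{\{z\}}(S)\subseteq m_{\{z,y\}}(S)$. By (CR2), $m_{\{z\}}(S)=S$. Hence $\tau_z(y,y')=0$. Exchanging $y$ and $y'$ completes the proof. $\Box$

The verification of (Disj3) and (Chain) uses none of the restrictions in Definition 3. So under RAGM and (C2), any representation of $m_A(S)$ by an arbitrary ranking of pairs of worlds can be replaced by one using a distance in our sense.

Intervals are needed in Theorem 5, even for admissible operators.

**Example 1.** Let the worlds be $1\prec2\prec3\prec4$. For $z\ge2$ and $y\ne z$, put $l(z,y)=u(z,y)=\max(z,y)+\varepsilon(z,y)$. Give the pairs $(1,2)$, $(1,3)$ and $(1,4)$ the intervals $[2.5,4]$, $[5,5]$ and $[6,6]$. This is a strict interval distance, since the only requirement of (I4) is $u(3,2)<4$. For $S=\{2,3,4\}$ we get
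$$m_{\{3\}}(S)=\{3\},\qquad m_{\{1,4\}}(S)=\{2,4\},\qquad m_{\{1,3,4\}}(S)=\{2,3\}.$$
So (Disj3) fails.

The operators mentioned in the introduction need no intervals. Recall that $\bullet$ acts on functions $\kappa:V\to\mathbb N$ with minimum 0. On input $A$ it subtracts $\min_{z\in A}\kappa(z)$ from the value of each world in $A$, and adds 1 to the value of each other world.

**Proposition 2.** *Restrained, lexicographic and natural revision, the operator $\bullet$, and all POI operators are generated by distances.*

**Proof:** We give $d(z,y)$ for $z\neq y$. For restrained revision take $\max(r(z),r(y))+\varepsilon(z,y)$. For lexicographic revision take $k+\varepsilon(z,y)$. Both reproduce the definitions directly.

For a POI operator take $\max(h(y),\,r(z)+\varepsilon(z,y))$. For $y\notin A$, the value $d(A,y)$ is attained at any $z\in\min(A,\preceq)$. A non-minimal $x\in A$ has $r(x)>r(z)+\varepsilon(z,y)$. So $r(x)$ compares with $d(A,y)$ exactly as it does with $h(y)$, as required. The same argument with $h=r$ gives natural revision.

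For $\bullet$ take $d(x,x)=\kappa(x)$ and $d(z,y)=\kappa(z)+\kappa(y)+1$. Then $d(A,\cdot)$ differs from the revised function by a constant. A strictly increasing rescaling turns the diagonal into $r$. $\Box$

**Example 2.** For a POI operator, the comparison of a non-minimal $x\in A$ with $y\notin A$ does not depend on $A$. On the worlds $1,2,3,4$, let $\kappa(i)=i-1$. Then $\bullet$ gives $4\prec_{\{3,4\}}2$ but $2\prec_{\{1,4\}}4$. So $\bullet$ is not a POI operator.

## 5. Symmetric Revision

The distances just given for restrained revision, lexicographic revision and $\bullet$ are symmetric. This corresponds to two simple postulates.

- **(Sym1)** $\alpha\in B(\mathbb E*\alpha*\beta)$ iff $\beta\in B(\mathbb E*\beta*\alpha)$.
- **(Sym2)** $\neg\alpha\in B(\mathbb E*\alpha*\beta)$ iff $\neg\beta\in B(\mathbb E*\beta*\alpha)$.

Together they say that whether the earlier of two inputs is kept, rejected or left open does not depend on which came first. They are the unrestricted forms of the postulates $(\Omega1)$ and $(\Omega2)$ of Booth and Chandler (2018), who observed that these forms hold for restrained and lexicographic revision. The next theorem assumes no disjunctive postulate.

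**Theorem 8.** *An operator satisfying RAGM is generated at each state by a symmetric distance iff it satisfies (C1), (C2), (Sym1) and (Sym2). Every such operator is admissible.*

**Proof:** A symmetric distance is strict, since $d(z,y)=d(y,z)>r(y)$ for $z\neq y$. So the operator it generates is admissible. Let $\Delta$ be the set of pairs minimising $d$ on $A\times S$. If $(z,y)\in\Delta$ and $y\in A$, then $(y,y)\in A\times S$, and strictness forces $z=y$. Hence $m_A(S)\subseteq A$ iff $\Delta$ lies in the diagonal, and $m_A(S)\cap A=\emptyset$ iff $\Delta$ avoids the diagonal. By symmetry of $d$, both conditions are unchanged when $A$ and $S$ are exchanged. This gives (Sym1) and (Sym2).

Conversely, assume the postulates. If $\neg\alpha\notin B(\mathbb E*\beta)$, then $\beta\in B(\mathbb E*\beta*\alpha)$ by RAGM, so $\alpha\in B(\mathbb E*\alpha*\beta)$ by (Sym1). Thus (P) holds, and with it (PR), (CR3) and (CR4).

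Let $x\in A$ and $y\notin A$, and put $S=\{x,y\}$. By (Sym1), $t_A(x,y)=-1$ iff $m_S(A)=\{x\}$. By (Sym2), $t_A(x,y)=1$ iff $x\notin m_S(A)$. Therefore
$$t_A(x,y)=\max_{z\in A\setminus\{x\}}\tau_y(x,z), \tag{8}$$
where the empty maximum is $-1$. Taking $A=\{x,z\}$ gives
$$\tau_z(x,y)=\tau_y(x,z)\quad\text{for distinct }x,y,z. \tag{9}$$
Now (1), (8) and (9) give (M).

For (N), the cases $x\preceq z$ and $x=x'$ are trivial. So let $z\prec x\preceq x'$ with $x\ne x'$, and put $A=\{z,x,x'\}$. By (M) and (1), $t_A(x,y)=\tau_z(x,y)$. By (CR2), $z\prec_{\{x',y\}}x$, so $\tau_y(x',x)\le\tau_y(x',z)$. Hence $t_A(x',y)=\tau_z(x',y)$ by (8) and (9). Since $x\preceq_A x'$ by (CR1), (N) follows.

If in addition $x\prec x'$, then $x\prec_A x'$, so $\tau_z(x,y)$ and $\tau_z(x',y)$ cannot both be 0. With (3) and (4), this gives condition (a) of Lemma 6. That lemma now supplies a distance $d$.

By (1) and (PR), only worlds $x$ with $y\prec x$ and $z\prec x$ contribute to $a(z,y)$ and $b(z,y)$. By (9), $a$ and $b$ are therefore symmetric, and so is $d$. $\Box$

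## 6. Revision with a Second Preorder

Booth and Meyer (2006, Proposition 10) describe restrained revision by a rule they call (T): the earlier of two inputs is dropped if the two counteract, and otherwise they are conjoined. Their suggestion for intermediate operators was to test counteraction in a coarser preorder. We carry this out by using the coarser preorder in both clauses of (T).

**Definition 4.** An operator satisfying RAGM is a *two-preorder revision* if each state $\mathbb E$ has a total preorder $\sqsubseteq$ containing $\preceq_{\mathbb E}$ such that

$$\textbf{(T}'\textbf{)}\qquad B(\mathbb E*\alpha*\beta)=\begin{cases}B(\mathbb E*\beta)&\text{if }\alpha,\beta\text{ counteract with respect to }\sqsubseteq,\\ B(\mathbb E*(\alpha\wedge\beta))&\text{otherwise.}\end{cases}$$

The levels of $\sqsubseteq$ are unions of consecutive levels of $\preceq$. Let $g(v)$ be the greatest rank in the $\sqsubseteq$-level of $v$, and put $g(A)=\min_{v\in A}g(v)$. Then $v\sqsubseteq w$ iff $g(v)\le g(w)$, iff $r(v)\le g(w)$. Sentences with model sets $A$ and $S$ fail to counteract with respect to $\sqsubseteq$ iff
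$$A\cap S\ne\emptyset\quad\text{and}\quad g(A\cap S)\le\max(g(A),g(S)). \tag{10}$$
Define a symmetric distance by setting, for $z\neq y$,
$$d_\sqsubseteq(z,y)=\max(g(z),g(y))+\varepsilon(z,y).$$

**Lemma 9.** *Given RAGM, (T′) holds at a state iff $d_\sqsubseteq$ generates the preorders $\preceq_A$.*

**Proof:** (T′) determines every $m_A(S)$, and hence every $\preceq_A$. So it suffices to show that $d_\sqsubseteq$ yields (T′). If $A\cap S=\emptyset$, this is (CR2). Otherwise take $x\in\min(A\cap S,\preceq)$. Then (10) is equivalent to $r(x)\le\max(g(A),g(S))$. For $y\notin A$, the value $d_\sqsubseteq(A,y)$ is not an integer and has integer part $\max(g(A),g(y))$.

If (10) holds, then $x\prec_A y$ for all $y\in S\setminus A$. So $m_A(S)=\min(A\cap S,\preceq)$ by (CR1).

If (10) fails, take $y\in\min(S,\preceq)$. Then $r(y)\le g(y)=g(S)<r(x)$, so $y\notin A$. Since also $g(A)<r(x)$, we have $y\prec_A x$. So $m_A(S)=\min(S,\preceq)$ by (CR1) and (CR2). $\Box$

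Taking $\sqsubseteq$ to be $\preceq$ gives restrained revision, and taking it to be $V\times V$ gives lexicographic revision. The intermediate cases need not be POI operators. For instance, the two levels $\{1,2\}$ and $\{3,4\}$ produce the same two comparisons as in Example 2.

To axiomatise the class we need one more postulate.

- **(Cut)** If $\alpha\in B(\mathbb E*\alpha*\beta)$ and $\alpha\wedge\beta\in B(\mathbb E*(\alpha\wedge\beta)*\gamma)$, then $\alpha\in B(\mathbb E*\alpha*(\beta\wedge\gamma))$.

In words, if $\alpha$ survives $\beta$, and their conjunction survives $\gamma$, then $\alpha$ survives $\beta\wedge\gamma$.

**Theorem 10.** *An operator is a two-preorder revision iff it satisfies RAGM, (C1), (C2), (Sym1), (U) and (Cut).*

**Proof:** A two-preorder revision satisfies (C1), (C2) and (Sym1) by Lemma 9 and Theorem 8. By (T′), $B(\mathbb E*\alpha*\beta)$ contains $\alpha$ when (10) holds. When (10) fails it contains $\neg\alpha$, because $\min(S,\preceq)\subseteq\min(S,\sqsubseteq)$. This gives (U). For (Cut), let $A,S,C$ be the model sets of $\alpha,\beta,\gamma$. By (10), the premises give $A\cap S\cap C\neq\emptyset$ and
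$$g(A\cap S\cap C)\le\max(g(A\cap S),g(C))\le\max(g(A),g(S),g(C))\le\max(g(A),g(S\cap C)).$$
By (10) again, this is the conclusion.

Conversely, assume the postulates. (Sym2) follows from (Sym1) and (U), so the proof of Theorem 8 applies. By (U), $\tau$ never takes the value 0. Hence $a=b$, and off the diagonal $d=s+\varepsilon$, where $s=a-1$. The function $s$ is symmetric and satisfies $\max(r(z),r(y))\le s(z,y)\le k$. For $x\ne y$, we have $\tau_z(x,y)=-1$ iff $r(x)\le s(z,y)$. We claim that
$$\text{if }x,z\ne y\text{ and }r(x)\le s(z,y),\text{ then }s(x,y)\le s(z,y). \tag{11}$$

Suppose not, and choose $x'$ of rank $s(x,y)$. Then $r(x')>s(z,y)$, so $x'$ lies strictly above $x$, $y$ and $z$. Put
$$A=\{z,x,x'\},\qquad S=\{y,x,x'\},\qquad C=\{y,x'\}.$$
By (M) and (1), $x\prec_A y$, so $m_A(S)\subseteq A$. Also $A\cap S=\{x,x'\}$ and $\tau_x(x',y)=-1$, so $m_{A\cap S}(C)=\{x'\}$. Since $S\cap C=C$, (Cut) gives $m_A(C)\subseteq A$. That is, $x'\prec_A y$. Then (M) gives $r(x')\le s(z,y)$, a contradiction. This proves (11).

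Let $g(v)$ be the least value of $s$ that is at least $r(v)$. It exists because $s(z,v)\ge r(v)$ for $z\neq v$. Define $v\sqsubseteq w$ iff $g(v)\le g(w)$. This total preorder contains $\preceq$, and $g(v)$ is the greatest rank in the $\sqsubseteq$-level of $v$. By Lemma 9, it remains to show that $s(z,y)=c$ for $z\ne y$, where $c=\max(g(z),g(y))$.

The definition of $g$ gives $s(z,y)\ge c$. It also gives $c=s(v,w)$ for some distinct $v,w$, and we may assume $v\preceq w$. We first find $z'\ne y$ with $s(z',y)=c$. If $y=w$, take $z'=v$. Otherwise $r(y)\le s(v,w)$, so $s(y,w)\le s(v,w)$ by (11). Also $r(v)\le r(w)\le s(y,w)$, so $s(v,w)\le s(y,w)$ by (11). We may therefore take $z'=w$.

Finally $r(z)\le c=s(z',y)$, so (11) gives $s(z,y)\le c$. $\Box$

The sufficiency of the postulates in Theorem 1 is a special case. By RAGM, (P) and (D), $B(\mathbb E*\alpha*\beta)$ contains $\neg\alpha$ if the inputs counteract with respect to $\preceq$, and contains $\alpha$ otherwise. This gives (U) and (Sym1) at once, and it gives (Cut) by the calculation above with $g=r$. So (T′) holds for some $\sqsubseteq$. Counteraction with respect to $\sqsubseteq$ and counteraction with respect to $\preceq$ are then both equivalent to $\neg\alpha\in B(\mathbb E*\alpha*\beta)$. Hence (T′) holds for $\preceq$ itself, and by Lemma 9 the operator is restrained.

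## 7. How Much an Epistemic State Must Contain

Theorems 5 and 7 attach information to pairs of worlds, whereas a POI operator or a second preorder attaches it to single worlds. We now show that this increase cannot be avoided. Call the map $A\mapsto{\preceq_A}$ the *table* of an operator at a state.

**Proposition 3.** *Let $|V|=n$ and fix a linear order $\preceq$ on $V$. Consider the tables that occur at states with this ordering.*

1. *POI operators have at most $8^n$ tables.*
2. *Interval-distance revisions have at most $16^{n^2}$ tables.*
3. *Interval-distance revisions satisfying (U) have exactly*
$$\prod_{z=1}^{n}\frac zn\binom{2n-z-1}{n-1}$$
*tables. This number is at least $2^{(n-1)(n-2)/2}$, and each of these tables is generated by a strict distance.*

**Proof:** Identify worlds with their ranks. A POI table is determined by the nondecreasing sequence $\min(\lfloor h(y)\rfloor,n)$ and the set of $y$ with $h(y)\in\{1,\dots,n\}$. There are at most $4^n$ such sequences and $2^n$ such sets. This proves part 1.

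By (M) and (3), the table of an interval-distance revision is determined by $a$ and $b$. By (4) and (5), each of the $2n$ sequences $a(z,\cdot)$ and $b(z,\cdot)$ is nondecreasing. There are at most $4^n$ possibilities for each. This proves part 2.

Under (U) we have $a=b$. So the table determines, and is determined by, the integer array $s=a-1$. This array is nondecreasing in $y$ and satisfies $\max(z,y)\le s(z,y)\le n$ for $z\ne y$. Conversely, any such array gives a strict distance $s+\varepsilon$ whose thresholds are $a=b=s+1$. No off-diagonal value of this distance is an integer, so (U) holds. Taking total preorders as states, and using restrained revision at all other states, we obtain an operator with this table.

The rows $s(z,\cdot)$ can be chosen independently. Listing $n-s(z,y)$ in order of decreasing $y$ gives a sequence
$$0\le c_1\le\dots\le c_{n-1},\qquad c_i\le\min(i-1,\,n-z).$$
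Such sequences record the heights of the horizontal steps of the lattice paths from $(0,0)$ to $(n-1,n-z)$ that never rise above the diagonal. By the ballot formula, there are $\frac{p-q+1}{p+1}\binom{p+q}{p}$ such paths to $(p,q)$ when $q\le p$. This gives the product.

For the lower bound, choose $s(z,y)\in\{y,y+1\}$ freely when $z<y<n$, and put $s(z,y)=\max(z,y)$ elsewhere. $\Box$

On a linear order, then, the POI operators account for a fraction $2^{-\Omega(n^2)}$ of the tables of admissible operators satisfying the disjunctive postulates. Moreover, there are at most $n^n$ total preorders on $V$. Any representation of all these tables by a list of total preorders on $V$ therefore needs $\Omega(n/\log n)$ of them. A second ordering is enough for the class of Theorem 10, but no fixed number is enough for the classes of Theorems 5 and 7.

In conclusion, given RAGM and (C2), the two disjunctive postulates do provide the extra structure that Booth and Meyer conjectured, and that structure is an interval distance. Further postulates reduce it to a distance, a symmetric distance, a second preorder, and finally the original preorder used as in restrained revision.

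All our postulates concern two successive revisions. A distance at $\mathbb E$ therefore determines the preorder of $\mathbb E*\alpha$, but not its distance. Whether postulates on longer sequences can determine that as well is a question for future work.
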